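# How Many Dimensions Must Two Subspaces Differ In? Sharp Thresholds of the Spectral Method for the Union-of-Subspaces Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Points sampled from two $d$-dimensional subspaces can be clustered by thresholding their inner products and applying the spectral method to the resulting graph. We determine how close the subspaces may be. With $N\ge d^{2+\alpha}$ points, the error rate jumps from $1/2$ to $0$ as $\sum_l \sin^2\theta_l/(1+\cos^2\theta_l)$ crosses $2$, where $\theta_l$ are the principal angles. Thus three non-shared dimensions can suffice, however large $d$ is. Above the threshold, if the subspaces differ in $k$ dimensions, the number of errors is of order $d^{k/2}N^{1-k/4}$. We find the leading constant and a Poisson limit. In particular, exact recovery holds there if and only if $k\ge5$ and $N\gg d^{2k/(k-4)}$.

## 1 Introduction

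### 1.1 Motivation

In the Union of Subspaces (UoS) model each class of data occupies its own linear subspace, and Subspace Clustering asks for the classes. A common approach builds a similarity graph and reads the classes from its leading eigenvectors. Li and Gu (2019) analyzed a prototype of this approach, Thresholding Inner-Product Subspace Clustering (TIP-SC). They bounded its error rate when $\kappa=1-\mathrm{aff}^2\gtrsim(\log N/d)^{1/4}$, where $\mathrm{aff}$ is the affinity between the two subspaces.

Their running example is a pair of subspaces that share all but $k$ dimensions and are otherwise orthogonal. Here $\kappa=k/d$, so their condition reads $k\gtrsim d^{3/4}(\log N)^{1/4}$. It does not improve with more data, which suggests the following question.

- When samples are plentiful, in how many dimensions must two subspaces differ for TIP-SC to label most points correctly, or all of them?

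Both answers turn out to be absolute constants. In this example, with inner products thresholded at $t/\sqrt d$ and a large enough sample, we prove the following.

- For $k=1$, TIP-SC does no better than guessing.
- For $k=2$, it labels almost all points correctly if $t<\sqrt3$, and does no better than guessing if $t>\sqrt3$.
- For $k=3,4$, it labels almost all points correctly, but further samples never bring exact recovery.
- For $k\ge5$, it labels all points correctly.

Our theorems also cover general principal angles, and show that affinity alone does not determine the outcome.

### 1.2 Related Works and Challenges

#### 1.2.1 Analysis of Clustering for UoS

Soltanolkotabi and Candès (2012) and Heckel and Bölcskei (2015) give conditions under which the graph has no edges between classes. These require small affinity. Wang et al. (2022) obtain exact recovery at constant affinity by following a thresholding spectral step with $K$-subspaces iterations.

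Kernel clustering by covariance is closely related. Couillet and Benaych-Georges (2016) and Kammoun and Couillet (2023) study smooth kernels with $N\asymp d$. Cohen-Steiner and de Vitis (2019) design a kernel whose separation condition corresponds here to $\kappa\gtrsim d^{-1/3}$, up to logarithms. These guarantees do not reach the scale $\kappa\asymp1/d$, at which we locate the transition.

#### 1.2.2 Analysis of Spectral Method for Geometric Graphs

Approximating an inner-product kernel by its low-degree part is a standard idea (Ghorbani et al., 2021; Lu and Yau, 2022), and we use it. Li and Schramm (2023) and Fernandez V and Zhu (2026) prove spectral bounds and recovery results for threshold graphs on mixtures that differ in their means. Avrachenkov et al. (2021) observed, in a model of fixed dimension, that geometric eigenvectors can displace the informative one. The same mechanism causes failure below our threshold.

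The main difficulty is to count the errors. They come from rare points near the intersection, where the limiting eigenfunction vanishes. We therefore need its sign everywhere, together with an entrywise expansion of the sample eigenvector. The expansion of Abbe et al. (2020) assumes an independence that our edges lack. We instead combine a resolvent series, as in Eldridge et al. (2018), with the decomposition of Hoeffding (1948). Stankewitz and Wahl (2026) also use U-statistics in perturbation series for kernel matrices.

## 2 Preliminaries and Problem Formulation

Let $S_1\ne S_2$ be $d$-dimensional subspaces with principal angles $\theta_1\ge\dots\ge\theta_d\ge0$. Choose orthonormal bases with $U_1^\top U_2=\Lambda=\mathrm{diag}(\cos\theta_l)$. We use the semi-random model. The vectors $a_1,\dots,a_N$ are independent and uniform on $\mathbb S^{d-1}$. Half of the indices have label $\varepsilon_i=1$ and $x_i=U_1a_i$. The others have $\varepsilon_i=-1$ and $x_i=U_2a_i$.

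> **Algorithm 1 (TIP-SC; Li and Gu, 2019).**
> 1. Set $A_{ij}=1\{i\ne j,\ |\langle x_i,x_j\rangle|\ge\tau\}$.
> 2. Let $W$ be the span of the top two eigenvectors of $A$.
> 3. Take a nonzero $w\in W$ orthogonal to the all-ones vector $\mathbf 1$, and output $\mathrm{sgn}(w)$.

Ties are broken arbitrarily. The error rate $\gamma\le1/2$ is the fraction of wrong labels, minimized over a global sign.

**Notations.** Put
$$s_l=\sin^2\theta_l,\qquad \Sigma=\mathrm{diag}(s_l),\qquad \kappa=\frac1d\sum_l s_l,\qquad \Delta=\sum_l\frac{s_l}{2-s_l}.$$
Let $\mu>s_1$ be the unique solution of $\sum_l s_l/(\mu-s_l)=2$, and put $m_l=s_l/(\mu-s_l)$.

Throughout, $d\to\infty$, $\kappa d=O(1)$, $\tau=t/\sqrt d$ and $N\ge d^{2+\alpha}$, where $t,\alpha>0$ are fixed. There is no upper bound on $N$. Under these assumptions $\mu$ is bounded. Moreover, $\mu-2$ has the sign of $\Delta-2$, and stays away from zero if $\Delta-2$ does.

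We say that the *angles are fixed* if exactly $k$ of them are nonzero, and neither $k$ nor their values depend on $d$. With $Z$ standard normal, write
$$p_t=\mathbb P(|Z|\ge t),\qquad b_t=\frac{te^{-t^2/2}}{\sqrt{2\pi}},\qquad \eta=\frac d{\sqrt N}.$$
Constants $c,C>0$ may depend on all fixed quantities, including moment exponents, but not on $d$ or $N$.

## 3 Error Rate of TIP-SC Algorithm

**Theorem 1.** If $\liminf\Delta>2$, then $\gamma\to0$ in probability. If $\limsup\Delta<2$, then $\gamma\to1/2$ in probability.

The threshold does not depend on $t$. Since $\kappa d/2\le\Delta\le\kappa d$, the critical value of $\kappa$ lies between $2/d$ and $4/d$. The two ends correspond to right angles and to many small angles.

The next theorem counts the errors above the threshold.

**Theorem 2.** Let the angles be fixed, with $\Delta>2$. Define
$$\sigma^2=\frac2{(\mu-2)^2}+\frac1{\mu^2}\left(\frac{p_t(1-p_t)}{b_t^2}-2\right),\qquad C_*=\frac{\left(\sigma^2(2+\sum_l m_l^2)/4\right)^{k/4}}{2\,\Gamma(1+k/4)\sqrt{m_1\cdots m_k}},$$
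and let $\bar X=C_*\,d^{k/2}N^{1-k/4}$.

1. If $\bar X\to\infty$, then $N\gamma/\bar X\to1$ in probability.
2. If $\bar X\to x\in[0,\infty)$, then $N\gamma$ converges in law to $\mathrm{Poisson}(x)$.

In particular, $\mathbb P(\gamma=0)\to1$ if and only if $k\ge5$ and $N/d^{2k/(k-4)}\to\infty$. For $k\le4$, $\mathbb P(\gamma=0)\to0$ however fast $N$ grows.

The exponent has a simple explanation. At distance $|z|/\sqrt d$ from the intersection, the eigenvector has signal of order $|z|^2$ and noise of order $\eta$. The noise dominates on a $k$-dimensional ball of probability about $\eta^{k/2}$.

On the surface $\Delta=2$, the choice of $t$ decides the outcome.

**Theorem 3.** Let the angles be fixed, with $\Delta=2$, and let $N\ge d^{4+\alpha}$. Put
$$\Xi=16\sum_l m_l^2+2\sum_l s_l^2+\Big(\sum_l s_l\Big)^2-32.$$
In probability, $\gamma\to0$ if $(3-t^2)\Xi>0$, and $\gamma\to1/2$ if $(3-t^2)\Xi<0$.

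Two right angles give $\Xi=8$, which is the case $k=2$ of the introduction.

These are thresholds of TIP-SC. They are not information-theoretic limits, since noiseless coordinates can be clustered algebraically (Vidal et al., 2005).

## 4 Numerical Examples

This section evaluates the formulas above; it reports no simulations.

The constant $C_*$ depends on $t$ only through $p_t(1-p_t)/b_t^2$. The best $t$ is therefore the same for all angles with $\Delta>2$. Numerically it is $t\approx1.48$, a connection rate of about $0.14$. For $k$ equal angles $\theta$, the condition $\Delta>2$ reads $\sin^2\theta>4/(k+2)$.

| $k$ | Critical common angle | $\bar X$ at right angles, $t=1.48$ | Exact recovery |
|---|---|---|---|
| 3 | $63.4^\circ$ | $4.2\,d^{3/2}N^{1/4}$ | no |
| 4 | $54.7^\circ$ | $3.2\,d^2$ | no |
| 5 | $49.1^\circ$ | $2.7\,d^{5/2}N^{-1/4}$ | $N\gg d^{10}$ |
| 6 | $45^\circ$ | $2.4\,d^3N^{-1/2}$ | $N\gg d^6$ |
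| 8 | $39.2^\circ$ | $1.8\,d^4N^{-1}$ | $N\gg d^4$ |

## 5 Proof of Main Results

Give $\Omega=\mathbb S^{d-1}\times\{\pm1\}$ the uniform probability measure, and write $\omega=(a,\varepsilon)$ and $\omega_i=(a_i,\varepsilon_i)$. Functions $h(a)$ are called *symmetric*, and functions $\varepsilon h(a)$ *antisymmetric*. A kernel and its integral operator are denoted by the same letter. The norms $\|\cdot\|_q$ are $L^q$ norms, with $q$ an arbitrary fixed even integer, and $\|\cdot\|$ is the Hilbert space operator norm.

Give $\mathbb R^N$ the norm $\|y\|_N^2=N^{-1}\sum_i y_i^2$ and the corresponding inner product, and let $\Phi h=(h(\omega_i))_{i\le N}$. For a kernel $B$, let $\hat B$ be the matrix with entries $B(\omega_i,\omega_j)/N$ off the diagonal and zero on it. Then $A/N=\hat K$, where
$$K(\omega,\omega')=1\{|\langle x,x'\rangle|\ge\tau\}.$$

For symmetric matrices write $Q_M(a)=a^\top Ma$, so that
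$$\langle Q_M,Q_{M'}\rangle=\frac{2\,\mathrm{tr}(MM')+\mathrm{tr}M\,\mathrm{tr}M'}{d(d+2)}.\tag{1}$$
Let $\mathcal V=\{Q_M+\varepsilon Q_{M'}\}$. This space has dimension $d(d+1)$ and contains the constants.

### 5.1 Proof of Theorem 1

The proof has three parts:

- Replace $K$ by a quadratic kernel $L$ and find its spectrum (Lemmas 1 and 2).
- Transfer that spectrum to the sample (Lemmas 3 and 4).
- Pass from the eigenvector to its signs (Lemma 5).

Let $T_\Lambda$ be the operator on the sphere with kernel $1\{|a^\top\Lambda a'|\ge\tau\}$. Then $K$ acts as $(T_I+T_\Lambda)/2$ on symmetric functions, and as $K_-=(T_I-T_\Lambda)/2$ on antisymmetric ones.

Put $r=|\Lambda a|^2=1-Q_\Sigma(a)$, and note that $\|1-r\|_q\le C/d$. For a homogeneous harmonic polynomial $h$ of degree $\ell$, Lemma 9 gives, in its notation,
$$T_\Lambda h(a)=c_\ell(r)\,r^{-\ell/2}h(\Lambda a),\qquad c_\ell(r)=\mathbb E\big[1\{rY^2\ge\tau^2\}P_\ell(Y)\big].\tag{2}$$
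The odd coefficients vanish.

The coordinate $Y$ has density $A_d(1-y^2)^{(d-3)/2}$ with $A_d\sim\sqrt{d/2\pi}$, and $P_2(y)=(dy^2-1)/(d-1)$. Direct integration and differentiation give
$$\psi(r):=\frac{c_2(r)}r=\frac{2A_d\tau}{d-1}\,r^{-3/2}\Big(1-\frac{\tau^2}r\Big)_+^{(d-1)/2},\qquad (c_0-c_2)'=\frac d2\,\psi.\tag{3}$$
The functions $\psi,\psi',\psi''$ are $O(1/d)$ uniformly on $(0,1]$, because $(1-\tau^2/r)_+^{(d-5)/2}\le e^{-t^2/(4r)}$ for $d\ge10$. Splitting $Q_M$ into its mean and its harmonic part, we obtain
$$2K_-Q_M=\psi(1)Q_M-\psi(r)Q_{\Lambda M\Lambda}+\frac{\mathrm{tr}M}2\int_r^1\psi.\tag{4}$$

Let $p=c_0(1)\to p_t$ and $\beta=\psi(1)/2\sim b_t/d$. Define
$$L(\omega,\omega')=p+(d+2)\beta\big(d\langle x,x'\rangle^2-1\big),\qquad H=K-L.$$
The kernels $K,L,H$ have bounded $L^q$ norms. Let $L_\Lambda$ be the block of $L$ corresponding to $T_\Lambda$. By (1),
$$L_\Lambda1=p-(d+2)\beta(1-r),\qquad L_\Lambda h=2\beta\,h\circ\Lambda\quad\text{for harmonic $h$ of degree 2}.\tag{5}$$
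It annihilates all other degrees. Let $J$ be the constant kernel $1$.

**Lemma 1.** $\|H\|_{2\to q}\le Cd^{-2}$ and $\|L-pJ\|_{2\to q}\le Cd^{-1}$.

*Proof.* The second bound follows from (5) and Lemma 10. For the first, we bound $T_\Lambda-L_\Lambda$ degree by degree. The argument includes the case $\Lambda=I$.

By (3), $c_0'=\frac{d+2}2\psi+r\psi'$. Hence $(T_\Lambda-L_\Lambda)1=O\big((1-r)^2+(1-r)/d\big)$. In degree 2 the difference is $(\psi(r)-\psi(1))\,h\circ\Lambda$. By Hölder's inequality and Lemma 10, both degrees contribute $O(d^{-2})$.

Parseval's identity and Markov's inequality give, for every fixed $j$,
$$\sum_\ell D_\ell c_\ell(r)^2=c_0(r)\le C_jr^j.$$
Thus $|c_\ell(r)|r^{-\ell/2}\le Cd^{-\ell/2}$ for $\ell=4,6$. By (2) and Lemma 10, these degrees also contribute $O(d^{-2})$.

Let $T$ be the restriction of $T_\Lambda$ to degrees at least 8. The kernel of $TT^*$ is
$$\sum_{\ell\ge8}D_\ell c_\ell(r)c_\ell(r')P_\ell(\rho),\qquad \rho=\frac{a^\top\Lambda^2a'}{\sqrt{rr'}}.$$
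By Cauchy–Schwarz and Lemma 9, its absolute value is at most
$$C\sqrt{c_0(r)c_0(r')}\,(\rho^8+d^{-4})\le C\big((a^\top\Lambda^2a')^8+d^{-4}\big).$$
The right side has $L^q$ norm $O(d^{-4})$. With $q'$ the conjugate exponent, this gives $\|T^*f\|_2^2\le Cd^{-4}\|f\|_{q'}^2$. By duality, $\|T\|_{2\to q}\le Cd^{-2}$. ∎

Let $M_*=\mathrm{diag}(m_l)$, which has trace 2, and let $\varphi_0=\varepsilon Q_{M_*}/\|Q_{M_*}\|_2$.

**Lemma 2.** We have $L\varphi_0=\mu\beta\varphi_0$, and all other antisymmetric eigenvalues of $L$ are at most $\beta$. For symmetric $h\perp1$, $\langle h,Lh\rangle\le2\beta\|h\|_2^2$. The three largest eigenvalues satisfy
$$\lambda_1(L)=p+O(1/d),\qquad\lambda_2(L)=(\max\{\mu,2\}+o(1))\beta,\qquad\lambda_3(L)\le2\beta.$$

*Proof.* The operator $L$ vanishes on $\mathcal V^\perp$. By (5), it satisfies (4) with $\psi$ replaced by the constant $2\beta$. Hence $L/\beta$ acts on $\varepsilon Q_M$ by
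$$M\mapsto M-\Lambda M\Lambda+\tfrac12(\mathrm{tr}M)\Sigma.\tag{6}$$
Off-diagonal entries are multiplied by $1-\cos\theta_l\cos\theta_{l'}\le1$.

On diagonal matrices, the coordinates with $s_l=0$ contribute zero eigenvalues. The remaining block is similar to $\mathrm{diag}(s)+\frac12\sqrt s\sqrt s^{\,\top}$. By interlacing, at most one of its eigenvalues exceeds $s_1\le1$. That eigenvalue is $\mu$, since $s_lm_l+s_l=\mu m_l$.

For traceless $M$, (5) gives $LQ_M=\beta Q_{M+\Lambda M\Lambda}$. By (1),
$$\frac{\langle Q_M,LQ_M\rangle}{\|Q_M\|_2^2}=\beta\left(1+\frac{\mathrm{tr}(M\Lambda M\Lambda)}{\mathrm{tr}(M^2)}\right)\le2\beta.\tag{7}$$
The product of the last two coordinates is a symmetric eigenfunction. Its eigenvalue is $\beta(1+\cos\theta_{d-1}\cos\theta_d)=(2-o(1))\beta$, because $\sum_l s_l=O(1)$. The remaining claims follow from the min-max principle and Lemma 1. ∎

We next describe how a sampled kernel acts on functions of the whole sample. A *kernel of order $n$* is a bounded function $h(\omega;\omega'_1,\dots,\omega'_n)$, possibly complex, with zero mean in each $a'_l$ when all other variables and all labels are fixed. Define
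$$[h]_i=N^{-n/2}\sum h(\omega_i;\omega_{j_1},\dots,\omega_{j_n}),$$
where the sum is over distinct $j_1,\dots,j_n\ne i$. For $n=0$ this is $\Phi h$. We extend $[\cdot]$ linearly to sums of kernels of different orders, and define the norm of such a sum as the sum of the norms. Operators act on the first variable.

**Lemma 3.** Let $h$ have fixed order $n$, and let $B$ be a bounded kernel on $\Omega^2$.

(a) $(\mathbb E|[h]_i|^q)^{1/q}\le C\|h\|_q$.

(b) There is a linear map $\mathcal E_B$, raising the order by at most one, such that
$$\hat B[h]=[Bh]+N^{-1/2}[\mathcal E_Bh],\qquad\|\mathcal E_Bh\|_q\le C\|B\|_{2q}\|h\|_{2q}.$$

*Proof.* (a) Expand the $q$-th power. A term has zero mean unless each summation index occurs in at least two factors. There are $O(N^{nq/2})$ such terms, and Hölder's inequality bounds each by $C\|h\|_q^q$.

(b) Put $F=B(\omega,\omega'_0)\,h(\omega'_0;\omega'_1,\dots,\omega'_n)$, and let $\mathsf E$ average over $a'_0$. Then $(\hat B[h])_i$ is $N^{-1-n/2}$ times the sum of $F(\omega_i,\omega_j,\omega_{j_1},\dots,\omega_{j_n})$ over $j\ne i$ and distinct $j_1,\dots,j_n\ne j$.

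First take the terms in which no $j_l$ equals $i$. The function $F-\mathsf EF$ has order $n+1$ and contributes $N^{-1/2}[F-\mathsf EF]_i$. The function $\mathsf EF$ depends on $j$ only through its label. Since the labels are balanced, summing it over all $N$ values of $j$ gives $[Bh]_i$. The $n+1$ excluded values have labels $\varepsilon_i,\varepsilon_{j_1},\dots,\varepsilon_{j_n}$. Removing them subtracts a kernel of order $n$ with coefficient $N^{-1}$.

Now take the terms with $j_l=i$, and let $F_l$ be $F$ with $\omega'_l=\omega$. Then $F_l-\mathsf EF_l$ has order $n$ and appears with coefficient $N^{-1}$. The function $\mathsf EF_l$ is summed over at most $N$ values of $j$, and the number with each label is determined by the labels of the remaining variables. This gives a kernel of order $n-1$ with coefficient $N^{-1/2}$.

By the Hölder and Jensen inequalities, all these kernels have $L^q$ norm at most $C\|B\|_{2q}\|h\|_{2q}$. ∎

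**Lemma 4.** For every fixed $\delta\in(0,1)$, $\|\hat H\|=O_P\big((d^{-2}+N^{-1/2})^{1-\delta}\big)$. With probability tending to one, there is an isometry $V:\mathcal V\to\mathbb R^N$ with $V1=\mathbf 1$ such that
$$\|V-\Phi|_{\mathcal V}\|=O_P(\eta\sqrt{\log d}),\qquad\|\hat L-VLV^*\|=O_P\big(\sqrt{(\log d)/N}\big).$$
In particular, $\|\hat K-VLV^*\|=o_P(1/d)$.

*Proof.* Attach an independent uniform sign $\varsigma_i$ to each $a_i$. Lemma 3 remains valid with $(a,\varsigma)$ in place of $a$, and $H\varsigma=0$. Hence
$$\hat H^n\Phi\varsigma=\big[(H+N^{-1/2}\mathcal E_H)^{n-1}N^{-1/2}\mathcal E_H\varsigma\big].$$
By Lemmas 1 and 3,
$$\mathbb E\,\mathrm{tr}\,\hat H^{2n}=N\,\mathbb E\|\hat H^n\Phi\varsigma\|_N^2\le C_n(d^{-2}+N^{-1/2})^{2n-2}.$$
Taking $n\ge1/\delta$ proves the first claim.

Now restrict $\Phi$ to $\mathcal V$. By symmetry, the squares of the functions in an orthonormal basis of $\mathcal V$ sum to $d(d+1)$ at every point. Lemma 11 gives $\|\Phi^*\Phi-I\|=O_P(\eta\sqrt{\log d})$.

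Let $\Phi'1=\mathbf 1$. For $h\perp1$, let $\Phi'h$ be the projection of $\Phi h$ onto $\mathbf 1^\perp$. Then $V=\Phi'(\Phi'^*\Phi')^{-1/2}$ maps $1$ to $\mathbf 1$ and lies within the stated distance of $\Phi$.

The matrices $\hat L$ and $\Phi L\Phi^*$ differ by a diagonal of size $O(d/N)$. Also $\Phi J\Phi^*=VJV^*$ and $\|L-pJ\|\le C/d$. Together these give the bound on $\hat L-VLV^*$. The last claim follows by choosing $\delta$ small. ∎

**Lemma 5.** Suppose $\|w-\Phi f\|_N=o_P(1)$ for a random unit $f\in\mathcal V$. If $f=\pm\varphi_0$, then $\gamma\to0$ in probability. If $f$ is symmetric, then $\gamma\to1/2$ in probability.

*Proof.* By Lemma 12, the fraction of indices with $|f(\omega_i)|\le\delta$ is at most $C\sqrt\delta+o_P(1)$. The fraction with $|w_i-f(\omega_i)|>\delta$ is $o_P(1)$. Letting $\delta\to0$, we see that $w$ and $\Phi f$ have the same signs outside a fraction $o_P(1)$ of the indices.

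The sign of $\varphi_0$ is almost surely the label. If $f$ is symmetric, Lemma 12 shows that it is positive on asymptotically equal fractions of the two classes. ∎

*Proof of Theorem 1.* Normalize $\|w\|_N=1$ and put $h=V^*w$. Then $\|h\|_2\le1$ and $h\perp1$. Since $\langle w,\hat Kw\rangle\ge\lambda_2(\hat K)$, Lemmas 2 and 4 give
$$\langle h,Lh\rangle\ge(\max\{\mu,2\}-o_P(1))\beta.$$
Write $h=h_++u\varphi_0+h_-$, where $h_+$ is symmetric and $h_-$ is antisymmetric and orthogonal to $\varphi_0$. By Lemma 2,
$$\langle h,Lh\rangle\le\beta\big(2\|h_+\|_2^2+\mu u^2+\|h_-\|_2^2\big).$$
If $\liminf\mu>2$, these bounds force $u^2\to1$. If $\limsup\mu<2$, they force $\|h_+\|_2\to1$. Apply Lemma 5 with $f=\pm\varphi_0$ or $f=h_+/\|h_+\|_2$, respectively. ∎

### 5.2 Proof of Theorem 2

Write $a=(u,\sqrt{1-|u|^2}\,v)$, where $u\in\mathbb R^k$ and $v\in\mathbb S^{d-k-1}$ are independent, and put $z=\sqrt d\,u$. The intersection of the subspaces corresponds to $z=0$.

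By Lemmas 1 and 2, the eigenvalue $\nu=\lambda_2(K)=\mu\beta+O(d^{-2})$ is simple, with a gap of order $1/d$. By the Davis–Kahan theorem, it has a unit eigenfunction $\varphi$ with $\|\varphi-\varphi_0\|_2=O(1/d)$. The operator $K$ commutes with the label flip and with orthogonal transformations of $v$. Each of these maps $\varphi$ to $\pm\varphi$, with the same sign as for $\varphi_0$. Hence $\varphi=\varepsilon g(z)$, and we define $g$ everywhere by $\nu g=K_-g$.

We need three facts:

- The function $g$ is positive off the intersection and vanishes quadratically on it (Lemma 6).
- Each entry of $w$ is close to $\varphi(\omega_i)$ plus a conditionally independent sum (Lemma 7).
- Near the intersection, these sums are asymptotically independent Gaussians (Lemma 8).

**Lemma 6.** For large $d$, $c|z|^2\le g(z)\le C|z|^2$ everywhere. Uniformly on $|z|\le1$,
$$g(z)=(1+o(1))\,g_\infty(z),\qquad g_\infty(z)=\frac{\sum_l m_lz_l^2}{\sqrt{4+2\sum_l m_l^2}}.$$

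*Proof.* Write $g=Q_{M_*}/\|Q_{M_*}\|_2+e$. The function $e$ depends only on $u$, and $\|e\|_2=O(1/d)$. Integrating out $v'$ gives
$$2K_-e(u)=\mathbb E_{u'}\big[\big(F(u^\top u')-F(u^\top\Lambda u')\big)e(u')\big].$$
Here $\Lambda$ is restricted to the first $k$ coordinates, $F(y)=\mathbb P(|y+\varrho Y'|\ge\tau)$, $\varrho^2=(1-|u|^2)(1-|u'|^2)$, and $Y'$ is a coordinate of $v'$.

The density of $Y'$ has derivative $O(d)$, so $|F''|\le Cd/\varrho^2$. Since $F$ is even, the difference of its two values is at most $C|u|^2|z'|^2/\varrho^2$ in absolute value. For $|u|\le1/2$, this has $L^2(u')$ norm at most $C|u|^2$, because $|z'|$ and $(1-|u'|^2)^{-1}$ have bounded moments. For $|u|>1/2$, the difference is at most $1\le4|u|^2$. Therefore
$$|K_-e|/\nu\le C|z|^2/d\quad\text{everywhere}.\tag{8}$$

For the main term we use (4) with $\mathrm{tr}M_*=2$, and the value of $\|Q_{M_*}\|_2$ given by (1). The upper bound follows from $\psi=O(1/d)$ and $1-r\le|u|^2$. If $|z|\le1$, then $\psi=2\beta(1+O(1/d))$ on $[r,1]$, so $K_-Q_{M_*}=(1+O(1/d))\mu\beta Q_{M_*}$. With (8), this gives the asymptotic formula.

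For the lower bound, $\mu>2$ implies $m_l\le s_l$. Apply Jensen's inequality to the concave function $s(1-s)$, with the squared coordinates of $a$ as weights. This gives $Q_{\Lambda M_*\Lambda}\le r(1-r)$. By (3), $y^{3/2}\psi(y)$ is nondecreasing, so
$$\int_r^1\psi\ \ge\ 2r(1-\sqrt r)\,\psi(r)\ \ge\ r(1-r)\,\psi(r).$$
Thus (4) yields $K_-Q_{M_*}\ge\beta Q_{M_*}$ everywhere. Together with (8), this completes the proof. ∎

Let $R$ be the inverse of $\nu-K$ on $\varphi^\perp$, with $R\varphi=0$. Put $\chi_\omega=R\,K(\omega,\cdot)$. With $\mathbb E_j$ denoting the average over $a_j$, define
$$\zeta_i=\frac1N\sum_{j\ne i}(1-\mathbb E_j)\big[\chi_{\omega_i}(\omega_j)\varphi(\omega_j)\big].$$

**Lemma 7.** We have $\|R\|_{q\to q}\le Cd$. The vector $w$ can be scaled so that
$$\max_i|w_i-\varphi(\omega_i)-\zeta_i|=o_P(\eta).$$

*Proof.* Let $\mathcal C$ be the circle with center $\nu$ and radius $(\mu-2)\beta/2$. For $\xi\in\mathcal C$, put $G=(\xi-K)^{-1}$. Then $|\xi|\asymp1/d$, $\|G\|\le Cd$ and $\|KG\|\le C$.

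Since $Jf$ is constant, Lemma 1 gives $\|Kf\|_q\le\|Kf\|_2+C\|f\|_2/d$. Apply this to $f=Gh$ in the identity $\xi Gh=h+KGh$. It follows that $\|G\|_{q\to q}\le Cd$. The same bound holds for
$$R=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{G}{\xi-\nu}\,d\xi.$$

Set $h_0=\varphi$ and $h_{n+1}=N^{-1/2}\mathcal E_KGh_n$. All moments of $\varphi$ are bounded by Lemma 6, so $\|h_n\|_q\le C_n\eta^n$. Lemma 3 gives $(\xi-\hat K)[Gh_n]=[h_n]-[h_{n+1}]$. Therefore, for any fixed $n_0$,
$$(\xi-\hat K)^{-1}\Phi\varphi=\sum_{n<n_0}[Gh_n]+(\xi-\hat K)^{-1}[h_{n_0}].\tag{9}$$

By Lemma 4, with probability tending to one, $\mathcal C$ encloses only the eigenvalue $\lambda_2(\hat K)$, and $\|(\xi-\hat K)^{-1}\|\le Cd$ on $\mathcal C$. Apply $(2\pi\mathrm i)^{-1}\oint_{\mathcal C}$ to (9). The left side becomes a multiple $y$ of the second eigenvector. The right side has the following terms.

- The term $n=0$ gives $\Phi\varphi$.
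- The term $n=1$ gives $N^{-1/2}[R\mathcal E_K\varphi]$, because $G\varphi=\varphi/(\xi-\nu)$. The self-adjoint operator $RK$ has kernel $\chi$. By the construction in Lemma 3, this term equals $\zeta$ up to entries of $L^q$ norm $O(d/N)=O(\eta^2)$.
- The terms $2\le n<n_0$ give entries of $L^q$ norm $O(\eta^2)$.
- The remainder has $\|\cdot\|_N$ norm $O_P(\eta^{n_0})$.

Consequently
$$\|y-\Phi\varphi-\zeta\|_\infty=O_P\big(N^{1/q}\eta^2+\sqrt N\eta^{n_0}\big).$$
Since $\eta\le N^{-\alpha/(4+2\alpha)}$, this is $o_P(\eta)$ for large fixed $q$ and $n_0$. We also have $\|y-\Phi\varphi\|_N=O_P(\eta)$.

It remains to pass from $y$ to $w$. By Lemmas 1 and 4, the unit top eigenvector $y^{(1)}$ can be signed so that $\|y^{(1)}-\mathbf 1\|_N=o_P(1)$. Its eigenvalue equation gives $\|y^{(1)}\|_\infty\le1/\lambda_1(\hat K)=O_P(1)$. We may take
$$w=y-\frac{\langle y,\mathbf 1\rangle}{\langle y^{(1)},\mathbf 1\rangle}\,y^{(1)}.$$
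The function $f=K1-p$ is symmetric, hence orthogonal to $\varphi$, and $\|f\|_q\le C/d$. By Lemma 3, $\|\hat K\mathbf 1-p\mathbf 1-\Phi f\|_N=O_P(N^{-1/2})$. Thus
$$(\lambda_2(\hat K)-p)\langle y,\mathbf 1\rangle=\langle\Phi\varphi,\Phi f\rangle+O_P(\eta/d+N^{-1/2})=O_P(N^{-1/2}).$$
Hence $\|w-y\|_\infty=O_P(\eta/d)$. ∎

Fix $n$ and a set $I$ of $n$ indices. For $\omega\in\Omega$, put
$$\zeta^I(\omega)=\frac1N\sum_{j\notin I}(1-\mathbb E_j)\big[\chi_\omega(\omega_j)\varphi(\omega_j)\big].$$

**Lemma 8.** Uniformly in $\omega$, $\mathbb E|\zeta^I(\omega)|^q\le C\eta^q$. Suppose that $n$ deterministic points have $|z|\le1$, and that the pairwise inner products of their $v$-components tend to zero. Then the values of $\zeta^I/\eta$ at these points converge jointly to independent $\mathcal N(0,\sigma^2)$ variables.

*Proof.* By Lemma 7, $\chi_\omega\varphi/d$ has bounded moments. The first claim follows by the counting argument of Lemma 3(a).

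Let $|z|\le1$, and let $\bar a=(0,v)$. As a function of $\omega'$, put $Z=\sqrt d\,\langle\bar a,a'\rangle$. This variable is asymptotically standard normal, and $|a-\bar a|\to0$. Hence $K(\omega,\cdot)-1\{|Z|\ge t\}\to0$ in $L^2$. The harmonic expansion of the indicator is
$$1\{|Z|\ge t\}=p+f_2+f_4,\qquad f_2=(d+2)\beta(Z^2-1),\qquad f_4\perp\mathcal V.$$
All three terms are symmetric, so they are orthogonal to $\varphi$. By (5), $Lf_2=2\beta f_2+(d+2)\beta^2Q_\Sigma$. Lemma 1 then gives
$$\|K1-p\|_2=O(d^{-1}),\qquad\|(K-2\beta)f_2\|_2+\|Kf_4\|_2=O(d^{-2}).$$

For $f\perp\varphi$ and any scalar $\lambda$, we have $(\nu-\lambda)Rf=f+R(K-\lambda)f$. Apply this to the three terms, with $\lambda=p,\,2\beta,\,0$ respectively. The result is $\chi_\omega/d=F(Z)+o(1)$ in $L^2$, where
$$F(Z)=\frac{Z^2-1}{\mu-2}+\frac{1\{|Z|\ge t\}-p_t-b_t(Z^2-1)}{\mu b_t}.$$
Higher moments are bounded, so this approximation also holds in $L^4$. For the same reason, $\varphi-\varepsilon g_\infty\to0$ in $L^4$.

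For a standard normal $Z$, we have $\mathbb E[1\{|Z|\ge t\}(Z^2-1)]=2b_t$. The two terms of $F$ are therefore centered and orthogonal, and $\mathbb EF^2=\sigma^2$.

On either class, the $n$ variables $Z$ and the vector $z'$ converge jointly to independent standard Gaussians, with bounded moments. Under the Gaussian law, $\mathbb Eg_\infty^2=1$. The covariance matrix of the $n$ functions $\chi_\omega\varphi/d$ thus tends to $\sigma^2$ times the identity. Lyapunov's central limit theorem finishes the proof. ∎

*Proof of Theorem 2.* Let $z_i\in\mathbb R^k$ and $v_i$ be the components of $a_i$. For $\delta\in\mathbb R$, let $X_\delta$ count the indices for which the event
$$B_i=\{g(z_i)+\varepsilon_i\zeta_i\le\delta\eta\}$$
occurs. Let $X$ count the wrong signs of $w$, scaled as in Lemma 7. For each fixed $\delta>0$, with probability tending to one,
$$X_{-\delta}\le X\le X_\delta.\tag{10}$$

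We compute $\mathbb P(\bigcap_{i\in I}B_i)$ for $|I|=n$. Condition on $z_i=\sqrt\eta\,y_i$ for $i\in I$, and write $y=(y_i)\in\mathbb R^{nk}$. The change of variables contributes a factor $\eta^{nk/2}$. The density of $z_i$ is bounded uniformly in $d$, and its value at $\sqrt\eta\,y_i$ tends to $(2\pi)^{-k/2}$.

The identity
$$\nu\chi_\omega=K(\omega,\cdot)-\langle K(\omega,\cdot),\varphi\rangle\varphi+K\chi_\omega$$
gives $\|\chi_\omega\|_\infty\le Cd^2$, since $\|\varphi\|_\infty$ and $\|\chi_\omega\|_2$ are $O(d)$. With Lemma 6, this shows that
$$|\zeta_i-\zeta^I(\omega_i)|\le C\eta^2(1+|y|^2),\qquad i\in I.$$
The vectors $v_i$ are asymptotically orthogonal in probability. By Lemmas 6 and 8, for each fixed $y$ the conditional probability of $\bigcap_{i\in I} B_i$ tends to
$$\prod_{i\in I}\mathbb P\big(g_\infty(y_i)\le\delta+\sigma Z\big),$$
with $Z$ standard normal.

To dominate the integrand, take the index with the largest $|y_i|$. By the global lower bound in Lemma 6, for large $d$ the event $B_i$ forces $|\zeta^I(\omega_i)|/\eta\ge c|y|^2-C$. By Lemma 8, this has probability at most $C(1+|y|^2)^{-q}$, which is integrable for $2q>nk$. Dominated convergence gives
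$$\mathbb P\Big(\bigcap_{i\in I}B_i\Big)\sim\big(C(\delta)\eta^{k/2}\big)^n.$$
By the formula for the volume of an ellipsoid,
$$C(\delta)=\frac{\mathbb E\,\mathrm{vol}\{g_\infty\le\delta+\sigma Z\}}{(2\pi)^{k/2}}=\frac{(4+2\sum_l m_l^2)^{k/4}\;\mathbb E(\delta+\sigma Z)_+^{k/2}}{2^{k/2}\,\Gamma(1+k/2)\sqrt{m_1\cdots m_k}}.$$
This is continuous in $\delta$. Using $\mathbb EZ_+^{k/2}=2^{k/4-1}\Gamma(\frac12+\frac k4)/\sqrt\pi$ and the duplication formula, we find $C(0)=C_*$.

The probability above depends on $I$ only through its labels, so the estimate is uniform in $I$. The $n$-th factorial moment of $X_\delta$ is therefore asymptotic to $(C(\delta)\bar X/C_*)^n$.

If $\bar X\to\infty$, Chebyshev's inequality gives $X_\delta/\bar X\to C(\delta)/C_*$ in probability. If $\bar X\to x<\infty$, the method of moments shows that $X_\delta$ converges in law to $\mathrm{Poisson}(xC(\delta)/C_*)$. Letting $\delta\downarrow0$ in (10) proves both assertions for $X$. Since $\bar X=o(N)$, we have $N\gamma=X$ with probability tending to one. The statements on exact recovery follow by passing to subsequences. ∎

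### 5.3 Proof of Theorem 3

Here $\mu=2$, so the informative eigenvalue of $L$ ties with many others. We show that $H$ breaks the tie.

Let $\mathcal T_0$ consist of the functions $Q_M$ with $M$ traceless and supported on the last $d-k$ coordinates. Put $\mathcal T=\mathcal T_0\oplus\mathbb R\varphi_0$. Then $L=2\beta$ on $\mathcal T$.

Suppose $M$ is traceless and $Q_M\perp\mathcal T_0$. Its last diagonal block is a multiple of the identity, of squared Frobenius norm at most $k\|M\|_F^2/(d-k)$. The quotient in (7) is then at most $(1+\cos\theta_k+o(1))\beta$. With Lemma 2, this shows that $\mathcal T$ is the eigenspace of $\lambda_2(L)$, and that its gap is at least $c/d$.

**The compression of $H$ to $\mathcal T$.** Put $\vartheta=(3-t^2)/2$ and $s=\sum_l s_l$. By (3),
$$\psi(r)=2\beta\big(1+(\vartheta+o(1))Q_\Sigma+O(Q_\Sigma^2)\big).$$
For $h\in\mathcal T_0$, (2) and (5) give $Hh=\frac12(\psi(r)-\psi(1))h$. Such an $h$ is $1-|u|^2$ times a function of $v$, while $r$ depends only on $u$. The compression to $\mathcal T_0$ is therefore the scalar
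$$e_0=\beta\vartheta s/d+o(d^{-2}).$$

There are no cross terms between $\mathcal T_0$ and $\varphi_0$, by the label symmetry. From (6), $\Lambda M_*\Lambda=\Sigma-M_*$. Hence (4) gives
$$H(\varepsilon Q_{M_*})=\varepsilon\beta\vartheta\big(Q_\Sigma Q_{M_*}-\tfrac12Q_\Sigma^2\big)+o(d^{-3})\quad\text{in }L^2.$$
Let $X_s=\sum_l s_lZ_l^2$ and $X_m=\sum_l m_lZ_l^2$, with independent standard normals $Z_l$. Then $e_1=\langle\varphi_0,H\varphi_0\rangle$ satisfies
$$e_1-e_0=\frac{\beta\vartheta}{d\,\mathbb EX_m^2}\,\mathbb E\Big[(X_s-s)X_m^2-\tfrac12X_s^2X_m\Big]+o(d^{-2}).$$

The first three cumulants of $Z_l^2$ are $1,2,8$. Using $\sum_l m_l=2$ and $s_l(1+m_l)=2m_l$, we get
$$\mathbb E(X_s-s)X_m^2=8\sum_l s_lm_l(1+m_l)=16\sum_l m_l^2,$$
$$\mathbb EX_s^2X_m=8\sum_l s_l^2m_l+4s\sum_l s_lm_l+2s^2+4\sum_l s_l^2=64-2s^2-4\sum_l s_l^2.$$
Thus $d^2(e_1-e_0)$ tends to a positive multiple of $(3-t^2)\Xi$.

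**Transfer to the sample.** Let $E=\hat K-VLV^*$. Since $N\ge d^{4+\alpha}$, Lemma 4 gives $\|E\|=O_P(d^{-7/4})$ and, on $\mathcal V$,
$$\|V^*EV-\Phi^*\hat H\Phi\|=o_P(d^{-2}).$$
Unit functions $f,f'\in\mathcal V$ have bounded moments by Lemma 10. The U-statistic $\langle\Phi f,\hat H\Phi f'\rangle$ has mean $\langle f,Hf'\rangle+O(1/N)$. In its Hoeffding decomposition, the degenerate part has variance $O(N^{-2})$. The linear part has variance $O(d^{-4}/N)$ by Lemma 1.

Summing over the $O(d^4)$ pairs from an orthonormal basis gives a mean squared Frobenius error $O(d^4/N^2+1/N)=o(d^{-4})$. Hence the compressions of $V^*EV$ and $H$ to $\mathcal T$ differ by $o_P(d^{-2})$ in norm.

Apply the min-max principle to the plane spanned by the top eigenvector of $VLV^*$ and a unit vector of $V\mathcal T$. On this plane, $\hat K$ has off-diagonal entry $O(\|E\|)$, and its diagonal entries differ by $p+o_P(1)$. Optimizing over the second vector gives
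$$\lambda_2(\hat K)\ge2\beta+\max\{e_0,e_1\}-o_P(d^{-2}).\tag{11}$$

Let $y\in W$ be a unit second eigenvector, and let $P$ project onto $V\mathcal T$. By Weyl's inequality and the gap, $\|y-Py\|_N\le Cd\|E\|=o_P(1)$. Projecting the eigenvalue equation gives
$$(\lambda_2(\hat K)-2\beta)Py=PEPy+O(d\|E\|^2),$$
and the error is $o_P(d^{-2})$. Together with (11), this forces $y$ to lie within $o_P(1)$ of $\pm V\varphi_0$ if $(3-t^2)\Xi>0$, and of $V\mathcal T_0$ if $(3-t^2)\Xi<0$.

Finally, the top eigenvector of $\hat K$ is $\mathbf 1+o_P(1)$, so the unit vector $w$ equals $\pm y+o_P(1)$. Lemma 5 completes the proof. ∎

## 6 Conclusion

For nearly coincident subspaces, TIP-SC succeeds when one informative eigenvalue rises above the eigenvalues of quadratic functions on the common directions. This happens at $\Delta=2$. The remaining errors lie near the intersection, and their number follows a power law set by its codimension.

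Our results do not cover $N\le d^{2+o(1)}$, where we expect the threshold to depend on $N/d^2$. On the surface $\Delta=2$, we have not treated exact recovery or the case $(3-t^2)\Xi=0$. Noise and more than two subspaces are also left open.

## Appendix A: Auxiliary Lemmas

**Lemma 9** (Spherical harmonics; Atkinson and Han, 2012, Chapter 2). Let $Y$ be a coordinate of a uniform point $a'\in\mathbb S^{d-1}$. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$, and let $D_\ell$ be the dimension of the harmonics of degree $\ell$, so that $D_\ell\asymp d^\ell$ for fixed $\ell$. For bounded $f$, put $c_\ell=\mathbb Ef(Y)P_\ell(Y)$.

Then $f=\sum_\ell c_\ell D_\ell P_\ell$ in $L^2$, and $\mathbb EP_\ell(Y)^2=1/D_\ell$. For a unit vector $y$ and a harmonic $h$ of degree $\ell$,
$$\mathbb Ef(\langle y,a'\rangle)h(a')=c_\ell h(y).$$
Moreover, $P_\ell(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,Y')^\ell$, where $Y'$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. In particular, for all $\ell\ge8$ and $|\rho|\le1$,
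$$|P_\ell(\rho)|\le\mathbb E(\rho^2+Y'^2)^4\le C(\rho^8+d^{-4}).$$

**Lemma 10.** A homogeneous polynomial $h$ of fixed degree $\ell$ satisfies $\|h\|_q\le C\|h\|_2$ on the sphere. If $h$ is harmonic, then also $\|h\circ\Lambda\|_q\le C\|h\|_2$.

*Proof.* Let $G$ be a standard Gaussian vector. The first claim follows from Gaussian hypercontractivity, $\|h(G)\|_q\le(q-1)^{\ell/2}\|h(G)\|_2$, and the independence of $|G|$ and $G/|G|$.

For the second, write $h(x)=\langle\mathsf H,x^{\otimes\ell}\rangle$ with $\mathsf H$ symmetric and traceless. Then $\mathbb Eh(G)^2=\ell!\,\|\mathsf H\|_F^2$. Wick's formula expresses $\mathbb Eh(\Lambda G)^2$ as a sum over pairings of the indices of two copies of $\mathsf H$, each pair contracted with $\Lambda^2=I-\Sigma$. Within one copy we may replace $\Lambda^2$ by $-\Sigma$, since $\mathsf H$ is traceless. Each term is thus at most $(1+\|\Sigma\|_F)^\ell\|\mathsf H\|_F^2$, and $\|\Sigma\|_F\le\kappa d=O(1)$. Now apply the first claim to $h\circ\Lambda$. ∎

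**Lemma 11** (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1). Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i=I$. For $0<\delta<1$,
$$\mathbb P\Big(\Big\|\sum_iX_i-I\Big\|>\delta\Big)\le2De^{-\delta^2/(3B)}.$$

**Lemma 12.** If $\|Q_M\|_2=1$, then $\mathbb P(|Q_M(a)|\le\delta)\le C\sqrt\delta$. Within each class, the empirical frequencies of the sets $\{Q_M>y\}$ are within $O_P(\eta)$ of their probabilities, uniformly over all $M$ and $y$.

*Proof.* Carbery and Wright (2001) give $\mathbb P(|Q_M(G)|\le\delta\|Q_M(G)\|_2)\le C\sqrt\delta$ for a standard Gaussian vector $G$. Here $\|Q_M(G)\|_2\ge d$. The event $|G|^2\le2d$ has probability at least $1/2$ and is independent of $G/|G|$. This proves the first claim.

The sets $\{Q_M>y\}=\{Q_{M-yI}>0\}$ have VC dimension at most $d(d+1)/2$. For a class of VC dimension $D$ and $n$ independent samples, the expected uniform deviation is at most $C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). ∎
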